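# Minimax Rates for Large Portfolios under Asset-by-Asset Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how well the variance, gross exposure and risk of a large minimum variance portfolio can be learned when tails are restricted one asset at a time. We observe $n$ iid returns on $p$ assets. Each asset has $l>2$ bounded moments, the covariance matrix is well conditioned, and its inverse has at most $s$ nonzero entries per row. Four errors obey the same minimax bounds: the relative error of the variance, the $\ell_1$ error of the weights, the error of the gross exposure, and the square root of the relative excess risk. Capped at one, their rate is $s\{\log(ep/s)/n\}^{1-2/l}$ for $l\le4$. For $l>4$, put $\kappa=p^{l/(l-2)}$. The rate is $s\sqrt{\log p/n}$ if $s\le p^{1/2-\eta}$ for a fixed $\eta>0$, and $\sqrt{\kappa/n}$ if $s\ge\sqrt{\kappa\log p}$. In between we determine it within a factor $\log p$. In the sparse range, the variance rate known for nodewise regression therefore cannot be improved by any bias correction, even for bounded returns. Gaussian returns allow a faster rate, but for $\log p\lesssim s\le\sqrt{n/\log p}$ a rare common shock of size $\sqrt{n/p}$ per asset removes all but a factor $\log p$ of the gain.

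Keywords: high-dimensionality, minimax lower bound, heavy tails, precision matrix, portfolio optimization

JEL Classification: C13, C55, G11

## 1 Introduction

An investor with many assets needs to know the smallest attainable variance, the positions that attain it, and the cost of holding estimated positions instead. All three depend on the row sums of the precision matrix $\Theta=\Sigma^{-1}$.

Caner, Ulasan, Callot and Önder (2017), henceforth CUCÖ, estimate $\Theta$ by nodewise regression. For sub-Gaussian returns and $s$-sparse rows, they obtain the rate $s\sqrt{\log p/n}$ for the variance ratio and $s^{3/2}\sqrt{\log p/n}$ for the weights. Their Section 4 assumes only that each asset has $l>4$ moments. There $p^{2/l}$ takes the place of $\sqrt{\log p}$, which limits the number of assets to a power of $n$.

This paper finds out how far those results can be improved in that moment model. For $l>4$, $s\le p^{1/2-\eta}$ and $s\sqrt{\log p/n}\le1$, the answer is as follows.

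| Error | CUCÖ, $l$ moments | Minimax rate, $l$ moments |
|---|---|---|
| Variance, relative | $sp^{2/l}/\sqrt n$ | $s\sqrt{\log p/n}$ |
| Weights in $\ell_1$; gross exposure | $s^{3/2}p^{2/l}/\sqrt n$ | $s\sqrt{\log p/n}$ |
| Largest weight error, times $p$ | not stated | $s^{3/2}\sqrt{\log p/n}$ |
| Out-of-sample excess risk, relative | not stated | $s^2\log p/n$ |

We also give the exact rate for $2<l\le4$ at every sparsity level, and for $l>4$ when $\Theta$ is dense.

The main finding is the lower bound in the first row. The variance is a single number and is the value of a minimization problem, so one expects bias correction to square its error. This does happen for Gaussian returns. It fails under asset-by-asset conditions, even if every return is bounded: the variance is then as hard to estimate as the whole weight vector. Our example is a market built from Walsh functions, in which the sample second-moment matrix has only $p$ distinct entries. Averaging over its rows cancels no noise. A second example, which loses a factor $\log p$, is Gaussian apart from a rare common shock.

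The results have three limits. Returns are iid and the eigenvalues of $\Sigma$ are bounded above and below, as in CUCÖ. Our estimators use the parameters of the class. For $l>4$ and intermediate sparsity, a factor $\log p$ remains between the bounds.

Several strands of the literature are related. Callot et al. (2021), Cai et al. (2020), Caner et al. (2023) and Lee and Seregina (2020) give upper bounds for portfolios built on sparse precision matrices, allowing dependence, high-frequency data or factors. Lee and Lee (2021) give minimax rates for the weights when $\Sigma$ itself is sparse, and Fan et al. (2019) for $\mu'\Theta\mu$ when $\Theta\mu$ is sparse. Cai et al. (2016) treat matrix norms of $\Theta$. Hong et al. (2026) estimate quadratic forms in $\Theta$ when $p>n$, and Chang and Kuchibhotla (2026) debias such forms under directional moment conditions. To our knowledge, the literature has no matching bounds for the portfolio quantities under asset-by-asset moments.

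Our upper bounds combine known devices. Robust inputs for precision estimation are used by Avella-Medina et al. (2018) and Ke et al. (2019). The Frobenius argument follows Rothman et al. (2008), with a penalty level as in Bellec et al. (2018). The estimator for dense $\Theta$ is stochastic approximation as in Nemirovski et al. (2009).

The lower bound constructions are the main contribution. They transfer to portfolios two phenomena known in sequence and regression models. One is the difficulty of summing a sparse vector (Collier et al., 2017; Cai and Guo, 2017). The other is the difficulty of locating an unknown null among sparse effects (Cai and Jin, 2010; Carpentier et al., 2021; Kotekal and Gao, 2024). We use moment matching as in Lepski et al. (1999), together with the standard ideas of hiding a random parity and of changing one coordinate at a time.

Section 2 gives the estimators and assumptions. Section 3 states the minimax rates, Section 4 treats nearly Gaussian returns, and Section 5 concludes. Proofs are in Appendices A and B. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms and $\|\cdot\|_F$ is the Frobenius norm. Constants in $\lesssim$ and $\asymp$ depend only on the fixed quantities $l,L,M,\eta,C_1$.

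## 2 A Relaxed Inverse from Truncated Returns

Let $r_1,\dots,r_n\in\mathbb R^p$ be excess returns with mean $\mu$ and covariance $\Sigma$. Throughout, $n\ge3$, $p\ge16$, $2\le s\le p$ and $l\in(2,\infty]$. Fix $L,M\ge6$ and put
$$h=\log(ep/s),\qquad \beta=\min\{\tfrac12,\,1-\tfrac2l\},\qquad \delta=(h/n)^\beta,\qquad \kappa=p^{l/(l-2)},$$
with $\kappa=p$ if $l=\infty$.

### 2.1 Method

We estimate $v=\Theta1_p$ and $u=\Theta\mu$. Let $m=\lfloor n/3\rfloor$ and $X_t=(r_{2t}-r_{2t-1})/\sqrt2$ for $t\le m$. Let $\hat\mu$ be the mean of the other $n-2m$ returns, with coordinates clipped to $[-L,L]$.

The *sparse estimator* has four steps.

1. Clip the coordinates of $X_t$ to $[-T,T]$, where $T=2L(n/h)^{1/l}$. Call the result $\tilde X_t$, and set $\tilde\Sigma=m^{-1}\sum_t\tilde X_t\tilde X_t'$.
2. With $\lambda$ a sufficiently large constant multiple of $\delta$, solve the convex problem
$$\bar\Theta=\arg\min_{0\prec\Omega\preceq MI}\ \operatorname{tr}(\tilde\Sigma\Omega)-\log\det\Omega+\lambda\|\Omega\|_1. \tag{2.1}$$
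3. Form $\hat\Theta$ by keeping the $s$ entries of largest absolute value in each row of $\bar\Theta$.
4. Set $\hat v=\hat\Theta1_p$ and $\hat u=\hat\Theta\hat\mu$.

The *dense estimator* of $\Theta b$ is $y_{m+1}$, where $y_1=0$,
$$y_{t+1}=\operatorname{Proj}\{y_t-(M/t)(X_tX_t'y_t-b)\}, \tag{2.2}$$
and Proj projects on the Euclidean ball of radius $M\|b\|_2$ about zero. Taking $b=1_p$ and $b=\hat\mu$ gives $\hat v$ and $\hat u$.

### 2.2 Assumptions and Error Bounds

**Assumption 1.** The $r_t$ are iid and $\max_j\|r_{tj}\|_{L^l}\le L$.

**Assumption 2.** Each row of $\Theta$ has at most $s$ nonzero entries, the diagonal included.

**Assumption 3.** The eigenvalues of $\Sigma$ lie in $[1/M,M]$.

For $4<l<\infty$, Assumption 1 is Assumption 1* of CUCÖ. The case $l=\infty$ means bounded returns. Define
$$\mathcal E^2=p^{-1}\{\|\hat v-v\|_2^2+\|\hat u-u\|_2^2+\|\hat\mu-\mu\|_2^2\}.$$

**Lemma 2.1.** *Under Assumptions 1–3, the sparse estimator satisfies $E\mathcal E^2\lesssim s^2\delta^2$. If $l\ge4$, the dense estimator satisfies $E\mathcal E^2\lesssim\kappa/n$.*

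The lemma bounds an average over rows, and it needs no condition on the nodewise residuals.

## 3 Minimax Rates in Large Portfolios

The *minimax error* for a loss is the infimum of those $x\ge0$ for which some estimator satisfies $P(\text{loss}>x)\le1/5$ for every law in the class. Unless stated otherwise, the class consists of all laws satisfying Assumptions 1–3. Fix $\eta\in(0,1/2)$.

### 3.1 Optimal Portfolio Variance

#### 3.1.1 Global Minimum Variance Portfolio

With $A=1_p'\Theta1_p$, the global minimum variance portfolio is $w=v/A$ and its variance is $\Phi=1/A$. We use $\hat A=1_p'\hat v$, $\hat\Phi=1/\hat A$ and $\hat w=\hat v/\hat A$.

**Theorem 3.1.** *Let $\mathcal R$ be the minimax error for the loss $|\hat\Phi/\Phi-1|$.*

*(i) If $2<l\le4$, then $\mathcal R\asymp\min\{1,\ s(\log(ep/s)/n)^{1-2/l}\}$.*

*(ii) If $4<l\le\infty$ and $s\le p^{1/2-\eta}$, then $\mathcal R\asymp\min\{1,\ s\sqrt{\log p/n}\}$.*

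*(iii) If $4<l\le\infty$ and $s\ge\sqrt{\kappa\log p}$, then $\mathcal R\asymp\min\{1,\sqrt{\kappa/n}\}$.*

*(iv) If $4<l\le\infty$, then for every $s$,*
$$\min\Big\{1,\frac{s}{\sqrt{n\log p}},\sqrt{\frac\kappa n}\Big\}\lesssim\mathcal R\lesssim\min\Big\{1,s\sqrt{\frac{\log p}{n}},\sqrt{\frac\kappa n}\Big\}.$$

**Remarks:**

1. If $l\ge4$ and $p\ge n^{1+\eta}$, uniformly consistent estimation is possible exactly when $s\sqrt{\log p/n}\to0$. This follows from (i), (ii) and monotonicity in $s$. The sparsity condition that CUCÖ impose on sub-Gaussian returns is thus the right one under four moments, and $p$ may be exponential in a power of $n$.

2. The example behind (ii) has bounded returns and bounded nodewise residuals. It belongs to the strongly bounded case of van de Geer et al. (2014, Theorem 2.4), where the nodewise lasso has the same row-wise rate as for Gaussian data.

3. Without sparsity ($s=p$), consistency in ratio is possible exactly when $p=o(n^{1-2/l})$. CUCÖ note that the absolute error can vanish without sparsity. There is no conflict, since $\Phi\le M/p$ itself vanishes.

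#### 3.1.2 Markowitz Portfolio

Put $B=1_p'u$ and $D=\mu'u$. For a target return $\rho$, the Markowitz weights and variance are
$$w^*=\frac{(D-\rho B)v+(\rho A-B)u}{AD-B^2},\qquad \Psi=\frac{A\rho^2-2B\rho+D}{AD-B^2}.$$
We estimate them by substituting $\hat v,\hat u,\hat\mu$.

**Theorem 3.2.** *Fix $|\rho|\le1$ and $0<C_1\le1/45$, and restrict the class by $AD-B^2\ge C_1p^2$. Then statements (i)–(iv) of Theorem 3.1 hold for the loss $|\hat\Psi/\Psi-1|$.*

### 3.2 Estimating Gross Exposure and Weights

**Theorem 3.3.** *Statements (i)–(iv) of Theorem 3.1 hold for the loss $\|\hat w-w\|_1$, and for the absolute error in estimating $\|w\|_1$. In the class of Theorem 3.2, they also hold with $w^*$ in place of $w$.*

The exponent $3/2$ in CUCÖ is therefore too large for the $\ell_1$ error. The next theorem identifies a loss for which it is exact.

**Theorem 3.4.** *If $2<l\le\infty$ and $s\le p^{1/2-\eta}$, the minimax error for the loss $p\|\hat w-w\|_\infty$ has order*
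$$\min\{\sqrt s,\ s^{3/2}(\log p/n)^\beta\}.$$

**Remarks:**

1. Gross exposure cannot grow under Assumption 3, because $\|w\|_1^2\le p\|w\|_2^2\le pM\Phi\le M^2$.

2. A single position can still have size $\sqrt s/p$. It inherits the unavoidable relative error in $A$, which explains the extra factor $\sqrt s$.

### 3.3 Risk of the Estimated Portfolio

**Theorem 3.5.** *Among portfolio rules with $1_p'\hat w=1$, statements (i)–(iv) of Theorem 3.1 hold for the loss $(\hat w'\Sigma\hat w/\Phi-1)^{1/2}$.*

**Remark.** In case (ii), when $s\sqrt{\log p/n}\to0$, an investor can come within a relative distance $s^2\log p/n$ of the minimum variance. The minimum variance itself can be learned only to the coarser accuracy $s\sqrt{\log p/n}$.

## 4 Nearly Gaussian Asset Returns

The examples behind Section 3 have strong nonlinear dependence. Almost the same obstruction arises from a small common shock.

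**Assumption 1\*.** The $r_t$ are iid copies of $Z+J$. Here $Z$ is centered Gaussian, and $J$ is symmetric and independent of $Z$, with $P(J\ne0)\le1/n$ and $\|J\|_\infty\le\sqrt{n/p}$.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds whenever $C\log p\le s\le\sqrt{n/\log p}$. Over the laws satisfying Assumptions 1\*, 2 and 3, the minimax error for $|\hat\Phi/\Phi-1|$ is $\gtrsim s/\sqrt{n\log p}$. Over the subclass with $J=0$, it is $\lesssim n^{-1/2}+s^2\log p/n$.*

**Remarks:**

1. Take $p=n^2$ and $s\asymp n^{1/4}$. Up to logarithms, the error is at most $n^{-1/2}$ for Gaussian returns and at least $n^{-1/4}$ once the shock is allowed. The shock moves no asset by more than $n^{-1/2}$.

2. If $\|b\|_2=1$ and $b$ has at most $p/n$ nonzero entries, then $|b'J|\le1$. So even sub-Gaussian tails for all portfolios of up to $p/n$ assets allow at most a factor $\log p$ of improvement over $s\sqrt{\log p/n}$.

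3. The second statement is a standard sample-splitting bound. It shows that Theorem 3.1 does not carry over to jointly Gaussian returns.

## 5 Conclusion

With at least four moments per asset and $s\le p^{1/2-\eta}$, the factor $p^{2/l}$ in the bounds of CUCÖ can be replaced by $\sqrt{\log p}$, and a factor $\sqrt s$ can be removed from their bound on the weights. No estimator does better. The same holds for bounded returns, so the obstacle is the joint behavior of the assets. The exact logarithmic factor for $l>4$ and intermediate sparsity remains open.

## Appendix A.

This appendix proves the results of Sections 2 and 3, beginning with the upper bounds.

**Proof of Lemma 2.1.** The $X_t$ are centered, have covariance $\Sigma$, and satisfy $\|X_{tj}\|_{L^l}\le\sqrt2L$. The vector $\hat\mu$ is independent of them, and $E\|\hat\mu-\mu\|_2^2\le3Mp/n$. Since $1/n\le\min\{\delta^2,\kappa/n\}$, it suffices to bound the error in estimating $\Theta b$ for a fixed $b$ with $\|b\|_\infty\le L$.

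*Sparse estimator.* Let $\Delta=\bar\Theta-\Theta$. We claim that $E\|\Delta\|_F^2\lesssim ps\delta^2$. If $h>n$, this follows from $\|\Delta\|_F^2\le pM^2$. So let $h\le n$, and put $W=\tilde\Sigma-\Sigma$.

With $Y=\max\{|X_{tj}|,|X_{tk}|\}$, the bias of $\tilde\Sigma_{jk}$ is at most $EY^21\{Y>T\}\lesssim(h/n)^{1-2/l}\le\delta$. The summands of $\tilde\Sigma_{jk}$ are bounded by $T^2$ and have variance $\sigma^2\lesssim T^{(4-l)_+}$. Both $T^2h/m$ and $\sigma\sqrt{h/m}$ are $\lesssim\delta$. For a large enough constant in $\lambda$, Bernstein's inequality gives
$$P(|W_{jk}|>x\lambda)\le2e^{-xh},\qquad x\ge1. \tag{A.1}$$
Let $W^+_{jk}=(|W_{jk}|-\lambda)_+$. Integrating (A.1) yields $E\|W^+\|_F^2\le4p^2\lambda^2e^{-h}\le4ps\lambda^2$.

On $\{0\prec\Omega\preceq MI\}$, the function $-\log\det$ is strongly convex with modulus $M^{-2}$. Let $S$ be the support of $\Theta$. Comparing the objective (2.1) at $\bar\Theta$ and at $\Theta$ gives
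$$\frac{\|\Delta\|_F^2}{2M^2}\le|\operatorname{tr}(W\Delta)|+\lambda(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1)\le\|W^+\|_F\|\Delta\|_F+2\lambda\|\Delta_S\|_1.$$
Since $\|\Delta_S\|_1\le\sqrt{ps}\,\|\Delta\|_F$, the claim follows.

Each row of $\hat\Theta$ is a best $s$-sparse approximation of the corresponding row of $\bar\Theta$, so $\|\hat\Theta-\Theta\|_F\le2\|\Delta\|_F$. The rows of $\hat\Theta-\Theta$ are $2s$-sparse. Hence $\|(\hat\Theta-\Theta)b\|_2^2\le8sL^2\|\Delta\|_F^2$, as required.

*Dense estimator.* Let $\|y\|_2=1$. Then $E(y'X_t)^2\le M$, and both $(y'X_t)^2$ and $\|X_t\|_2^2$ have $L^{l/2}$ norm at most $2L^2p$. For $l\ge4$, interpolation between $L^1$ and $L^{l/2}$ gives $\|(y'X_t)^2\|_{L^{l/(l-2)}}\lesssim p^{2/(l-2)}$. By Hölder's inequality,
$$E\|X_t\|_2^2(y'X_t)^2\lesssim\kappa.$$

Put $a_t=E\|y_t-\Theta b\|_2^2$. The ball in (2.2) contains $\Theta b$, and $\Sigma\succeq I/M$. Expanding the square therefore gives
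$$a_{t+1}\le(1-2/t)a_t+V/t^2,\qquad V\lesssim\kappa\|b\|_2^2.$$
Thus $a_2\le V$, and induction gives $a_{t+1}\le V/t$. Q.E.D.

**Proof of the upper bounds in Theorems 3.1–3.5.** Note that $p\Phi\in[1/M,M]$. If $1_p'\hat w=1$, then $\hat w'\Sigma\hat w-\Phi=(\hat w-w)'\Sigma(\hat w-w)$. Hence
$$\big|\|\hat w\|_1-\|w\|_1\big|\le\|\hat w-w\|_1\le M\Big(\frac{\hat w'\Sigma\hat w}{\Phi}-1\Big)^{1/2}\le M^2\sqrt p\,\|\hat w-w\|_2. \tag{A.2}$$

Suppose that $\mathcal E$ is below a small constant. The vectors $v,u,\mu$ have Euclidean norms $\lesssim\sqrt p$, so the errors in $A/p$, $B/p$ and $D/p$ are $\lesssim\mathcal E$. As $A/p\ge1/M$, it follows that
$$|\hat\Phi/\Phi-1|+\sqrt p\,\|\hat w-w\|_2\lesssim\mathcal E.$$
The same holds for $\Psi$ and $w^*$, because $(AD-B^2)/p^2\ge C_1$ and $\Psi\ge\Phi$.

Lemma 2.1, Markov's inequality and (A.2) now give the upper bounds of Theorems 3.1–3.3 and 3.5 whenever the stated rate is below a small constant. Otherwise estimate the variance by $1/p$ and the weights by $1_p/p$. These estimators have bounded losses.

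For Theorem 3.4, $h\ge\frac12\log p$. We always have $\|\Theta_j\|_1\le M\sqrt s$ for the $j$th row, so equal weights have loss $\lesssim\sqrt s$. It remains to treat small $s\delta$. By (A.1), $\|W\|_\infty\le8\lambda$ with probability at least $9/10$.

Following Cai et al. (2011), let $\check\Theta_j$ minimize $\|\theta\|_1$ subject to $\|\tilde\Sigma\theta-e_j\|_\infty\le8M\sqrt s\lambda$. On the event above, $\Theta_j$ is feasible. So $d=\check\Theta_j-\Theta_j$ satisfies $\|d\|_1\le2\sqrt s\|d\|_2$ and $\|\Sigma d\|_\infty\le16M\sqrt s\lambda$. Therefore
$$\|d\|_1^2\le4sM\,d'\Sigma d\le64M^2s^{3/2}\lambda\|d\|_1.$$
Use $\check w=\check\Theta1_p/\hat A$, with $\hat A$ from the sparse estimator. With probability at least $4/5$,
$$p\|\check w-w\|_\infty\lesssim s^{3/2}\lambda+\|v\|_\infty\mathcal E\lesssim s^{3/2}\delta.$$
Q.E.D.

We turn to the lower bounds. We use the convexity of total variation (TV), the inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, and the following identity. If $P_a$ has density $\Lambda_a$ with respect to $P$, and $a,a'$ are independent draws from a prior, then
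$$1+\chi^2\big(E_aP_a^{\otimes n},P^{\otimes n}\big)=E_{a,a'}(E_P\Lambda_a\Lambda_{a'})^n. \tag{A.3}$$
The letter $\xi$, with or without subscripts, denotes independent uniform signs.

A *core* is a centered law on $\mathbb R^{p_1}$ with the following properties. Its coordinates have $L^l$ norms at most 3, and its covariance has eigenvalues in $[1/3,3]$. Every row of its precision matrix is $s$-sparse and has the same sum $x$. We call $x$ the *level* of the core. It is an eigenvalue of the precision matrix, so $x\in[1/3,3]$.

A number $\epsilon>0$ is *hidden* if, for some $p_1\in[p/4,p/2]$, there are priors $\Pi_0,\Pi_1$ on laws on $\mathbb R^{p_1}$, and intervals $I_0,I_1$ at distance at least $\epsilon$, such that:

- with $\Pi_i$-probability at least $0.98$, the law is a core with level in $I_i$;
- the two mixture distributions of $n$ observations are within $1/2$ in TV.

**Lemma A.1.** *If $\epsilon$ is hidden, the minimax errors in Theorems 3.1–3.3 and 3.5 are $\gtrsim\epsilon$, and the one in Theorem 3.4 is $\gtrsim\sqrt s\,\epsilon$.*

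**Proof.** We append $p_2=p-p_1$ assets that are independent of the core and have a fixed law. Take $b=\lfloor p_2/2\rfloor\ge p/5$ independent pairs $(2\xi_1+\xi_2,\ \xi_1)$, and one more sign if $p_2$ is odd. A pair has precision matrix
$$\begin{pmatrix}1&-2\\-2&5\end{pmatrix},$$
with eigenvalues in $[1/6,6]$ and row sums $(-1,3)$. Thus
$$A=p_1x+p_2,\qquad \|w\|_1=1+2b\Phi. \tag{A.4}$$

The values of $p\Phi$ for levels in $I_0$ and in $I_1$ are at distance $\gtrsim\epsilon$. Suppose that some estimator of $p\Phi$ came within a third of this distance with probability at least $4/5$ under each law in the class. It would give a test between the two mixtures with total error at most $2(0.2+0.02)<1/2$, which contradicts the TV bound. By (A.4) and (A.2), an estimator for any of the losses in question yields an estimator of $p\Phi$ whose error is at most a constant times the loss. This proves the claims on $\Phi$, $w$, $\|w\|_1$ and the excess risk.

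For the Markowitz portfolio, add the mean $\mu=\rho1_p+\mu_0$, where $\mu_0$ equals $(1,1/3)$ on each pair and zero elsewhere. Then $\mu_0'\Theta1_p=0$, so $w'\mu=\rho$. Hence $w^*=w$ and $\Psi=\Phi$. Assumption 1 still holds, and
$$AD-B^2=A\,\mu_0'\Theta\mu_0=2Ab/9\ge p^2/45.$$

For Theorem 3.4 we append different assets. Let $k\asymp s$ be the largest odd integer below $\min\{s,p_2\}$. Take $\xi_1,\dots,\xi_k$, a hedge asset $\xi_0-\operatorname{sign}(\xi_1+\dots+\xi_k)$, and independent signs for the rest. Put $c_k=E|\xi_1+\dots+\xi_k|/\sqrt k\in[3^{-1/2},1]$.

On the span of the hedge coordinate and $1_k/\sqrt k$, the covariance of the appended assets is
$$\begin{pmatrix}2&-c_k\\-c_k&1\end{pmatrix}.$$
On the orthogonal complement it is the identity, so all its eigenvalues lie in $[1/3,3]$. Now $A$ is $p_1x$ plus a known number of order $p$. The hedge has weight $\Phi(1+c_k\sqrt k)/(2-c_k^2)$, a known multiple of $\Phi$ of order $\sqrt s$. The same test finishes the proof. Q.E.D.

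We next define the Walsh market. Let $G$ be the group of binary vectors of a given length under addition modulo 2. Let $N=|G|$ and $\phi_a(\omega)=(-1)^{a\cdot\omega}$. For $\theta\in\mathbb R^G$, set
$$g_\theta(\omega)=1+\sum_{a\in G}\theta_a\phi_a(\omega).$$
Suppose that $g_\theta$ takes values in $[1/2,3/2]$, and let $\pi$ be a positive probability vector on $G$. Draw $\omega\sim\pi$, and then a Bernoulli variable $Y$ with success probability $f(\omega)=1/(4g_\theta(\omega))$. The return on asset $a\in G$ is
$$r_a=\frac{2\xi Y\phi_a(\omega)}{\sqrt{N\pi(\omega)}}. \tag{A.5}$$

The vectors $\phi(\omega)=(\phi_a(\omega))_a$ are orthogonal, and $\Sigma=N^{-1}\sum_\omega\phi(\omega)\phi(\omega)'/g_\theta(\omega)$. Hence the eigenvalues of $\Theta$ are the values of $g_\theta$, and
$$\Theta_{ab}=1\{a=b\}+\theta_{a+b},\qquad \Theta1_N=g_\theta(0)1_N. \tag{A.6}$$
For uniform $\pi$, both $r$ and $\Theta r=g_\theta(\omega)r$ have bounded coordinates.

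The map from $(\omega,Y,\xi)$ to $r$ does not involve $\theta$, so it suffices to bound TV for the observations $(\omega_t,Y_t)$. Note that $f(1-f)\ge1/8$ and that $f$ is a 1-Lipschitz function of $g_\theta$. In Lemmas A.2 and A.6, $N$ is the power of two in $(p/4,p/2]$.

**Lemma A.2.** *For every $l$ and every integer $1\le k<s$, the number*
$$\epsilon=\min\Big\{\tfrac12,\ k\sqrt{\log(1+N/k^2)/(8n)}\Big\}$$
*is hidden.*

**Proof.** Take $\pi$ uniform and $\tau=\epsilon/k$. Under $\Pi_1$, let $g=1+\tau\sum_{i\le k}\phi_{a_i}$, with $a_1,\dots,a_k$ iid uniform on $G$. Under $\Pi_0$, let $g$ be the constant $g_0$ defined by
$$1/g_0=E\Big(1+\tau\sum_{i\le k}\xi_i\Big)^{-1}.$$
By (A.6), all these laws are cores. The level is $1+\epsilon$ under $\Pi_1$. By Jensen's inequality it is $g_0\in[1/2,1]$ under $\Pi_0$.

For $0\le i\le k$, let $Q_i$ be the mixture distribution of the sample when the success probability is
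$$\frac14E_\xi\Big(1+\tau\sum_{j\le i}\phi_{a_j}(\omega)+\tau\sum_{j>i}\xi_j\Big)^{-1}.$$
Then $Q_0$ and $Q_k$ are the two mixtures to be compared.

Fix $a_1,\dots,a_{i-1}$. Let $f_\pm(\omega)$ be the last display with $\pm1$ in place of $\phi_{a_i}(\omega)$. Put $f=(f_++f_-)/2$ and $f^\circ=(f_+-f_-)/2$, so that $|f^\circ|\le\tau$. The success probability is $f$ under $Q_{i-1}$. Under $Q_i$, given $a_i=a$, it is $f+\phi_af^\circ$. Therefore $E\Lambda_a\Lambda_{a'}=1+\hat\psi(a+a')$, where
$$\psi=\frac{(f^\circ)^2}{f(1-f)}\in[0,8\tau^2],\qquad\hat\psi(a)=\frac1N\sum_\omega\psi(\omega)\phi_a(\omega).$$

Fourier inversion gives $\sum_a\hat\psi(a)=\psi(0)\le8\tau^2$. Parseval's identity gives $\sum_a|\hat\psi(a)|^j\le(8\tau^2)^j$ for $j\ge2$. By (A.3), the conditional $\chi^2$ divergence is
$$\frac1N\sum_{j=1}^n\binom nj\sum_a\hat\psi(a)^j\le\frac{e^{8n\tau^2}-1}{N}\le\frac1{k^2}.$$
So $\mathrm{TV}(Q_{i-1},Q_i)\le1/(2k)$. Sum over $i$. Q.E.D.

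**Lemma A.3.** *If $2<l\le4$, a number of order $\min\{1,s\delta\}$ is hidden.*

**Proof.** Let $k=\min\{\lfloor s/2\rfloor,\lfloor p/4\rfloor\}\asymp s$. Let $N\ge2$ be the largest power of two with $Nk\le p/2$. Then $Nk>p/4$ and $\log N\asymp h$. Put
$$q=\min\{1,(\log N)/n\},\qquad \epsilon=\min\{1,kq^{1-2/l}\}\asymp\min\{1,s\delta\}.$$
With $Y\sim\text{Bernoulli}(q)$ independent of $\omega$, define
$$r_{a,i}=\xi_{a,i}+\sqrt{\epsilon/(kq)}\ \xi Y\phi_a(\omega),\qquad a\in G,\ i\le k.$$
Each return has $L^l$ norm at most 2.

Under $\Pi_0$, $\omega$ is uniform on $G$. Under $\Pi_1$, draw $c$ uniformly from $G\setminus\{0\}$ and let $\omega$ be uniform on $\{\phi_c=1\}$. In both cases the covariance is block diagonal with blocks $I+(\epsilon/k)11'$. The blocks have size $k$ under $\Pi_0$. They have size $2k$ under $\Pi_1$, where groups $a$ and $a+c$ merge. So these laws are cores with levels $1/(1+\epsilon)$ and $1/(1+2\epsilon)$, which differ by at least $\epsilon/6$.

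The returns depend on $\omega$ only when $Y=1$. If we reveal $Y$, and also $\omega$ when $Y=1$, the likelihood ratio is $\Lambda_c=1+Y\phi_c(\omega)$. Thus $E\Lambda_c\Lambda_{c'}=1+q1\{c=c'\}$. By (A.3), $\chi^2=\{(1+q)^n-1\}/(N-1)\le1$. Q.E.D.

Lemma A.2 gains nothing from $s$ beyond $\sqrt p$. To go further, we hide a common shift of all the coefficients $\theta_a$. This needs two lemmas.

**Lemma A.4.** *Let $K\ge2$ be an integer, $\tau>0$, $0<\alpha\le1$ and $\gamma=\alpha\tau/(2K)$. There are probability measures $\nu_0,\nu_1$ on $[-\tau,\tau]$ with the same first $K$ moments, mean zero and variance at most $\alpha\tau^2$, such that $\nu_0\{0\}\ge1-\alpha$ and $\nu_1\{\gamma\}\ge1-\alpha$.*

**Proof.** Let $F$ be a polynomial of degree at most $K$ with $|F|\le1$ on $[-\tau,\tau]$. Bernstein's polynomial inequality $|F'(x)|\le K/\sqrt{\tau^2-x^2}$ gives $|F(\gamma)-F(0)|\le2K\gamma/\tau=\alpha$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[-\tau,\tau]$, of norm at most $\alpha$, that agrees with $\delta_\gamma-\delta_0$ on these polynomials. Here $\delta_x$ is the point mass at $x$.

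Taking $F=1$ shows that $\sigma_+$ and $\sigma_-$ have equal mass, at most $\alpha/2$. Let $\check\sigma_+$ be the reflection of $\sigma_+$ about zero. Let $\nu_0$ and $\nu_1$ be the normalizations of
$$\delta_0+\sigma_++\check\sigma_+\qquad\text{and}\qquad\delta_\gamma+\sigma_-+\check\sigma_+.$$
The normalizing constants are equal and at most $1+\alpha$. The first $K$ moments agree, and $\nu_0$ is symmetric. Q.E.D.

**Lemma A.5.** *Let $P_t$, $|t|\le\tau$, have densities $\Lambda_t$ with respect to $P_0$. Suppose that $\Lambda_t$ extends holomorphically in $t$ to a neighborhood of the disc $|z|\le4\tau$, and that $E_{P_0}|\Lambda_z|^2\le1+8|z|^2$ on this disc. If $n\tau^2\le K/100$, the mixtures $\int P_t^{\otimes n}d\nu_i(t)$, $i=0,1$, are within $2^{-K}$ in TV.*

**Proof.** Expand the likelihood ratio of the whole sample as $\sum_jc_jz^j$. Cauchy's formula on $|z|=4\tau$ gives
$$E|c_j|\le(4\tau)^{-j}(1+128\tau^2)^{n/2}\le2^K(4\tau)^{-j}.$$
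The terms with $j\le K$ cancel between the two mixtures. So the distance is at most $\sum_{j>K}\tau^jE|c_j|\le2^{-K}$. Q.E.D.

**Lemma A.6.** *Let $l>4$ and $s\ge\sqrt p$, and let $p$ exceed an absolute constant. Then a number of order $\min\{1,s/\sqrt{n\log p},\sqrt{\kappa/n}\}$ is hidden.*

**Proof.** Use (A.5) with $\pi(0)=q=N^{-l/(l-2)}\asymp1/\kappa$, and spread the remaining mass evenly. The state $\omega=0$ is a rare common move of all assets. The other states have probability at least $1/N$. So, for finite $l$,
$$E|r_a|^l\le2^l\{1+q(Nq)^{-l/2}\}=2^{l+1}\le3^l,$$
while $|r_a|\le2$ for $l=\infty$. We define the market for every $\theta$ by clipping $g_\theta$ to $[1/2,3/2]$.

Put $K=\lceil2\log_2p\rceil$, $k=s/8$, $\alpha=k/N$, and
$$\epsilon=\frac1{20}\min\Big\{1,\frac{k}{\sqrt{nK}},\frac1{\sqrt{nq}}\Big\},\qquad\tau=\frac{2K\epsilon}{k}.$$
Then $n\tau^2\le K/100$, and $\gamma=\epsilon/N$ in Lemma A.4. For large $p$, $\tau\le1/16$.

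Under $\Pi_0$, let $\theta=U$, where the $U_a$ are iid from $\nu_0$. Under $\Pi_1$, let $\theta=U-\gamma1_N$, where the $U_a$ are iid from $\nu_1$. The shift affects only the rare state:
$$g_{U-\gamma1_N}(\omega)=g_U(\omega)-\epsilon1\{\omega=0\}. \tag{A.7}$$

*The priors give cores.* Let $S\subseteq G$, and let the $U_a$ be independent, each with law $\nu_0$ or $\nu_1$. Their variances sum to at most $k\tau^2$. Since $k\ge\sqrt p/8$, Bernstein's inequality gives, for large $p$,
$$P\Big(\max_\omega\Big|\sum_{a\in S}U_a\phi_a(\omega)\Big|>\frac\epsilon4\Big)\le2Ne^{-k/(140K^2)}\le p^{-2}. \tag{A.8}$$
Under either prior, the number of nonzero $\theta_a$ is binomial with mean at most $s/8$. For large $p$ it is below $s$ with probability at least $0.99$. By (A.6)–(A.8), with probability at least $0.98$ no clipping occurs and the law is a core. Its level is then within $\epsilon/4$ of $1$ under $\Pi_0$, and within $\epsilon/4$ of $1-\epsilon$ under $\Pi_1$.

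*The mixtures are close.* Start from $\Pi_0$ and change the laws of the $U_a$ from $\nu_0$ to $\nu_1$ one at a time, keeping $\theta=U$. At the step for $a$, condition on the other coordinates and set $g=1+\sum_{b\ne a}U_b\phi_b$. By (A.8), $\max|g-1|\le1/80$ except with probability $p^{-2}$.

On that event, $f_z=1/\{4(g+z\phi_a)\}$ is holomorphic near the disc $|z|\le4\tau$, and $|f_z-f_0|\le|z|$ on it. Hence
$$E|\Lambda_z|^2=1+E_\pi\frac{|f_z-f_0|^2}{f_0(1-f_0)}\le1+8|z|^2.$$
By Lemma A.5, the $N$ steps together cost at most $N(2^{-K}+p^{-2})\le1/p$ in TV.

Finally subtract $\gamma1_N$. Given $U$, (A.7) shows that the success probability changes only at $\omega=0$, and by at most $\epsilon$. So $\chi^2\le(1+8q\epsilon^2)^n-1\le e^{1/50}-1$. The total distance is below $1/2$, and $\epsilon/2$ is hidden. Q.E.D.

**Proof of the lower bounds in Theorems 3.1–3.5.** By Lemma A.1, it is enough to exhibit hidden numbers of the stated orders.

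Case (i) is Lemma A.3. Case (ii) is Lemma A.2 with $k=s-1$, because $N/k^2\ge p^{2\eta}/4$. These two cases also give Theorem 3.4.

For (iv), use Lemma A.6 when it applies. If $s<\sqrt p$, Lemma A.2 with $k=s-1$ gives a hidden number $\gtrsim\min\{1,s/\sqrt n\}$. If $p$ is bounded, $k=1$ does the same. Statement (iii) follows from (iv). Q.E.D.

## Appendix B.

This appendix treats the nearly Gaussian returns of Section 4.

**Proof of Theorem 4.1.** For the lower bound, let $K=\lceil3\log_2p\rceil$, $k=s/8$, $\alpha=k/p$ and $\tau=c\sqrt{K/n}$. Since $s\le\sqrt{n/\log p}$, a small absolute constant $c$ ensures that $n\tau^2\le K/100$ and $s\tau\le1/16$. Take $\nu_0,\nu_1,\gamma$ from Lemma A.4 and put
$$\epsilon=p\gamma=\frac{k\tau}{2K}\asymp\frac{s}{\sqrt{n\log p}}.$$
Note that $\epsilon\le1/256$.

Let $U$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent, each with law $\nu_0$ or $\nu_1$. Call an entry *exceptional* if it has law $\nu_0$ and differs from $0$, or has law $\nu_1$ and differs from $\gamma$. Call $U$ *good* if every row has fewer than $s$ exceptional entries.

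For $C\ge4$, the probability that $U$ is not good is at most $p(ek/s)^s\le pe^{-s}\le p^{-3}$. The rows of a good $U$ have $\ell_1$ norms at most $s\tau+\epsilon\le1/8$. In that case $\Omega=I+U$ has eigenvalues in $[7/8,9/8]$, and $\|\Omega^{-1}1_p\|_\infty\le8/7$.

*The priors.* Under $\Pi_i$, all entries of $U$ have law $\nu_i$. Let $Z\sim N(0,\Omega^{-1})$, or $Z\sim N(0,I)$ if $\Omega$ is not positive definite. Set $J=0$ under $\Pi_0$, and also whenever $U$ is not good.

For good $U$ under $\Pi_1$, the Sherman–Morrison formula gives
$$(\Omega-\gamma1_p1_p')^{-1}=\Omega^{-1}+yy',\qquad y=\Big(\frac{\gamma}{1-\gamma1_p'\Omega^{-1}1_p}\Big)^{1/2}\Omega^{-1}1_p,$$
and $\|y\|_\infty^2\le3\epsilon/p$. Let $J=\pm2\sqrt n\,y$ with probability $1/(8n)$ each, and $J=0$ otherwise. Then $\operatorname{Cov}(J)=yy'$ and $\|J\|_\infty\le\sqrt{n/p}$.

So for good $U$ under $\Pi_i$, the precision matrix of the returns is $\Theta=\Omega-i\gamma1_p1_p'$. Assumptions 1\*, 2 and 3 hold, and
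$$A/p=1+1_p'U1_p/p-i\epsilon.$$
The middle term has mean zero and variance at most $2\alpha\tau^2$. It exceeds $\epsilon/4$ in absolute value with probability at most $128K^2/(kp)$. This is below $0.01$ for large $C$, since $p\ge s\ge C\log p$. Thus, with probability at least $0.98$ under each prior, the law is in the class and the values of $p\Phi$ are at distance $\gtrsim\epsilon$.

*The mixtures are close.* Deleting $J$ changes the law of the sample by at most $1/4$ in TV. It remains to change the entries of $U$ from $\nu_0$ to $\nu_1$, one at a time.

At each step condition on the other entries, and let $\Omega_0$ be $\Omega$ with the current entry of $U$ set to zero. Except with probability $p^{-3}$, $\Omega_0\succeq\frac78I$. Let $H$ be the symmetric indicator matrix of the current entry, and consider $P_t=N(0,(\Omega_0+tH)^{-1})$.

The matrix $\Omega_0^{-1/2}H\Omega_0^{-1/2}$ has at most two nonzero eigenvalues $d_1,d_2$, and $|d_j|\le2$. In terms of variables $\zeta_1,\zeta_2$ that are independent standard normal under $P_0$,
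$$\Lambda_z=\prod_{j=1}^2(1+zd_j)^{1/2}e^{-zd_j\zeta_j^2/2}.$$
This is holomorphic for $|z|<1/2$. For $|z|\le4\tau\le1/8$,
$$E|\Lambda_z|^2=\prod_{j=1}^2\Big(1+\frac{d_j^2|z|^2}{1+2d_j\operatorname{Re}z}\Big)^{1/2}\le1+8|z|^2.$$
By Lemma A.5, the total distance is at most $1/4+p^2(2^{-K}+p^{-3})\le1/2$. The testing argument of Lemma A.1 gives the lower bound.

*The Gaussian upper bound.* When $J=0$, Assumption 1 holds with $l=4$ and a constant depending on $M$. We may assume that $s^2\log p/n$ is small, since otherwise the estimator $1/p$ suffices. Compute the sparse estimator $\hat w$ from the first $\lfloor n/2\rfloor$ observations. By the upper bound proof in Appendix A, with probability at least $9/10$,
$$0\le\hat w'\Sigma\hat w/\Phi-1\lesssim s^2\log p/n.$$
Estimate $\Phi$ by the mean of $(\hat w'r_t)^2$ over the other $n'$ observations. Given $\hat w$, this mean is distributed as $(\hat w'\Sigma\hat w)\chi^2_{n'}/n'$. Chebyshev's inequality completes the proof. Q.E.D.
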